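# How Many Constraints Belong Together in a Random Program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some constraints of an integer program improve the Dantzig–Wolfe bound only when they are convexified together. Such zero-marginal groups consist of two constraint families in textbook formulations and can have any order in constructed programs. We determine their order in a random program. Consider a multidimensional knapsack with $m$ rows, weights uniform on $\{0,\dots,D\}$, and at least polynomially many items, and let $w^*=m/\ln(mD^2)$. With probability $1-e^{-\Omega(m)}$, every set of at most $(1-\varepsilon)w^*$ rows has gain exactly zero, and every set of at least $(1+\varepsilon)w^*$ rows has positive gain. The one-pass lookahead has its own threshold, larger by the factor $\ln4$, so for large $w^*$ it vanishes on every group at every optimal dual. The proof rests on a rounding theorem. For a random system of $s$ equations in $N$ binary variables, the integer hull contains every fractional solution whose entropy exceeds $s\ln(D\sqrt N)$ by an arbitrarily small multiple of $N$, provided that few of its coordinates are close to $0$ or $1$.

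## 1 Introduction

A Dantzig–Wolfe (DW) relaxation intersects the linear programming (LP) relaxation of an integer program with the integer hull of a chosen set of rows (Geoffrion, 1974). The improvement of the bound is the gain of the set. Each additional row makes the pricing problem harder, so one looks for small sets with positive gain.

Lian et al. (2026) call a set of constraint families a zero-marginal group when it has positive gain and none of its proper subsets does. They show that finding a group of $w$ among $k$ families takes $\Theta(k^w)$ evaluations of bounded size in the worst case, and that predictions of its members lower the exponent. Their classical examples have $w=2$. They also show that every nondecreasing rational set function that vanishes at $\emptyset$ is a gain function, so nothing restricts the groups in general. This leaves open what happens in a program that nobody has designed. How many of its constraints belong together, and does it matter which ones are chosen?

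We answer both questions for random multidimensional knapsacks with integer weights. The answer compares two quantities. The LP optimum has about $m$ fractional coordinates. They are spread almost uniformly over $[0,1]$, so their total entropy is about $m/2$. A convex decomposition of the optimum must keep every convexified row exactly tight, and each such row uses about $\ln(D\sqrt m)$ of this entropy. The gain becomes positive when the entropy runs out. Turning this count into a proof requires exact membership in an integer hull, for all sets of rows at once, of a point that itself depends on the matrix. We make three contributions.

- **The order of a group.** The gain has a sharp threshold at $w^*=m/\ln(mD^2)$ rows, simultaneously for all sets of rows (Theorem 1(a)). For $0/1$ weights, every zero-marginal group therefore has $(1+o(1))\,m/\ln m$ rows. Even the intersection of all DW relaxations below the threshold has the LP bound (Corollary 1).
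- **What the lookahead sees.** Solving the pricing problem once at an optimal LP dual detects a gain only from about $w^*\ln4\approx1.39\,w^*$ rows on (Theorem 1(b)). Between the two thresholds, every set has positive gain, and no optimal dual shows it.
- **Exact rounding.** For a random integer matrix, all sufficiently interior points of sufficient entropy have an unbiased rounding that preserves every row exactly, whenever their row values are integers (Theorem 2). The number of columns that this requires is optimal to first order, already for the existence of one binary solution.

## 2 Related Literature

**Strength of DW relaxations.** Gain functions, zero-marginal groups, and the lookahead are taken from Lian et al. (2026), who prove that the lookahead is zero on a group whose families have disjoint sets of variables. Bastubbe et al. (2018) enumerate the DW bounds of small programs, and Lübbecke and Witt (2018) characterize the weakest and the strongest reformulations of stable set. Guignard and Kim (1987) strengthen the bound by intersecting several hulls. Bodur et al. (2018) compare closures of single and aggregated rows in the worst case. These works do not treat random programs.

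**Random integer programs.** Dyer and Frieze (1989) bound the integrality gap of random multidimensional knapsacks. Borst et al. (2023) extend the bound to uniform integer weights with exponential profits. We use their model, except that our weights start at $0$ instead of $1$. Dey et al. (2014) study cuts with few variables on random packing programs, and Dey et al. (2026) analyze a prescribed decomposition of random two-stage programs. Chandrasekaran and Vempala (2014) and Altschuler et al. (2026) give thresholds for the existence of integer points in random polytopes. We know of no earlier result on how many rows of a random program are needed to cut off its LP optimum.

**Binary solutions of random equations.** Two results are closest to Theorem 2. Altschuler and Niles-Weed (2022) show that an $s\times N$ Bernoulli matrix has discrepancy at most one when $N\ge Cs\ln s$ for a large constant $C$. They note that at density $1/2$, no constant below $1/\ln4$ can work. Borst et al. (2023, Theorem 4) reach every integer target near a fixed mean when $N\ge\operatorname{poly}(s)$. Both papers cover distributions that we do not. For uniform entries, our result attains the constant $1/\ln4$, holds for all points of sufficient entropy at once, and prescribes every marginal of the rounding.

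**Sources of the methods.** Entropy level sets describe the hull of independent random vertices of the cube (Dyer et al., 1992), and we borrow from that work the idea of counting the vertices in a halfspace. Barvinok and Hartigan (2010) count integer points by maximum entropy. Covering most targets first and the rest with fresh randomness goes back to Erdős and Rényi (1965). Sequential exposure with a superexponentially small failure probability appears in Tikhomirov (2020), and the split into structured and unstructured vectors follows Rudelson and Vershynin (2008). The Fourier method of Kuperberg et al. (2017) and Hoberg and Rothvoss (2019) goes through a local limit theorem, which requires many more columns than we have. We replace it by a classical estimate for the logarithmic integral of an entire function (Koosis, 1988).

## 3 DW Relaxations of a Random Program

Fix $\alpha\in(0,1)$, let $D\ge1$ be an integer, and consider
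$$\max\{cx: Ax\le b,\ x\in\{0,1\}^n\},\qquad b_i=\lfloor\alpha nD/2\rfloor\quad(i=1,\dots,m).\tag{1}$$
The entries of $A$ are uniform on $\{0,\dots,D\}$, the profits $c_j$ are exponential with mean $1$, and all are independent. We write $a_j$ for the columns of $A$. The LP relaxation has value $z_{\rm LP}$ and, almost surely, a unique optimum $x^*$.

For $T\subseteq[m]$, let $X_T=\{z\in\{0,1\}^n:A_Tz\le b_T\}$, and let $P_T$ be the intersection of the LP relaxation with $\operatorname{conv}(X_T)$. The gain of $T$ and its lookahead value at an optimal LP dual $y$ are
$$g(T)=z_{\rm LP}-\max_{x\in P_T}cx,\qquad
\psi_y(T)=z_{\rm LP}-\max_{z\in X_T}\Big(cz+\sum_{i\notin T}y_i(b_i-A_iz)\Big).$$
Both are nondecreasing in $T$, and $0\le\psi_y\le g$ (Lian et al., 2026).

**Definition 1 (zero-marginal group).** Let the rows be partitioned into families. A set $W$ of at least two families is a zero-marginal group if its rows have positive gain and the rows of each proper subset have gain zero. Its order is $|W|$. It is polyhedral if the intersection of the relaxations of its proper subsets still has the value $z_{\rm LP}$.

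These are the groups at $\emptyset$ of Lian et al. (2026). For $p\in[0,1]^N$, let $\mu_p$ be the product measure on $\{0,1\}^N$ with mean $p$. Its entropy is
$$H(p)=\sum_jh(p_j),\qquad h(u)=-u\ln u-(1-u)\ln(1-u).$$
Unmarked norms are Euclidean norms and operator norms.

## 4 The Order of a Zero-Marginal Group

**Theorem 1 (two thresholds).** *There is an absolute constant $C_0$ such that the following holds. Fix $\alpha,\varepsilon\in(0,1)$. Let $m$ be sufficiently large, let $D\ge1$ and $n\ge(mD)^{C_0}$, and put*
$$w^*=\frac{m}{\ln(mD^2)}.$$
*With probability $1-e^{-\Omega(m)}$, program (1) has the following properties for all $T\subseteq[m]$ and all optimal duals $y$.*

*(a) Gain. If $|T|\le(1-\varepsilon)w^*$, then $g(T)=0$. If $|T|\ge(1+\varepsilon)w^*$, then $g(T)>0$.*

*(b) Lookahead. If $|T|\le(1-\varepsilon)w^*\ln4$, then $\psi_y(T)=0$. If $|T|\ge(1+\varepsilon)w^*\ln4$, then $\psi_y(T)>0$.*

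*The lower bound on $m$ and the constant in the probability depend only on $\alpha$ and $\varepsilon$.*

Let $B$ be an optimal basis matrix and $x$ the basic part of $x^*$. The gain of $T$ is zero exactly when $x$ is an average of binary solutions of $B_Tz=B_Tx$. Such an average can draw on about $e^{H(x)}\approx e^{m/2}$ binary vectors. The lookahead is zero as soon as one solution exists, and all $2^m$ vectors compete for that. The ratio of the two exponents is $\ln4$. Appendix B proves the theorem and the following corollary.

**Corollary 1 (groups of a random program).** *On the event of Theorem 1, the following hold for every partition into families, even one chosen after the data are seen.*

*(a) Every zero-marginal group is polyhedral and has more than $(1-\varepsilon)w^*$ rows. Removing any of its families leaves fewer than $(1+\varepsilon)w^*$ rows.*

*(b) The intersection of all $P_T$ with $|T|\le(1-\varepsilon)w^*$ has the value $z_{\rm LP}$.*

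*(c) Let every row be a family, $\varepsilon\le1/10$, and $w^*\ge7$. Then every set of at least $(1+\varepsilon)w^*$ rows contains a zero-marginal group, and $\psi_y$ vanishes on every group for every optimal dual $y$.*

*(d) Let there be $k$ families of equal size, and let an integer $w\ge2$ satisfy*
$$\frac{w-1}{1-\varepsilon}\le\frac{k}{\ln(mD^2)}\le\frac{w}{1+\varepsilon}.$$
*Then the zero-marginal groups are exactly the sets of $w$ families.*

## 5 Exact Rounding

In this section and in Appendix A, $A$ is an $s\times N$ matrix with independent entries uniform on $\{0,\dots,D\}$, and
$$Q=(D\sqrt N)^s.$$
Asymptotic statements refer to $N\to\infty$ and are uniform in $s\ge1$ and $D\ge1$.

**Theorem 2 (exact unbiased rounding).** *There is an absolute constant $\omega_0>0$ such that, for all fixed $\delta,\gamma\in(0,1/2)$, the following holds with probability $1-e^{-\Omega(N)}$. Let $p\in[0,1]^N$ be any point with $Ap\in\mathbb Z^s$, with at most $\omega_0N$ coordinates outside $[\delta,1-\delta]$, and with $H(p)\ge\ln Q+\gamma N$. Then*
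$$p\in\operatorname{conv}\{z\in\{0,1\}^N:Az=Ap\}.$$

The point may depend on $A$. Some condition on its coordinates is therefore necessary. For $s=1$ and $D=2$, a point supported on the even entries can have linear entropy and an odd value of $Ap$. The theorem follows by separation from a statement that also allows the target to move.

**Proposition 1 (rounding in a given direction).** *For all fixed $\delta,\gamma,\theta\in(0,1/2)$, there is $\beta>0$ such that the following holds with probability $1-e^{-\Omega(N)}$. Let $p\in[0,1]^N$ be any point with $H(p)\ge\ln Q+\gamma N$, and let $G$ be any set of at least $(1-\omega_0)N$ coordinates on which $p_j\in[\delta,1-\delta]$. For every $t\in\mathbb Z^s$ with $\|t-Ap\|\le\beta DN$ and every $v\in\mathbb R^N$, some $z\in\{0,1\}^N$ satisfies*
$$Az=t,\qquad v(z-p)\ge-\theta\|v_G\|_1.$$

Take $D=1$, $p=\frac12\mathbf 1$, and $t=\lfloor Ap\rfloor$. As $s\to\infty$, the proposition shows that a uniform $0/1$ matrix has discrepancy at most one with high probability once $N\ge(1+\varepsilon)s\ln s/\ln4$. This matches the lower bound quoted in Section 2.

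The proof divides the columns among three tasks. Most columns are rounded in blocks, each in the direction $v$, and they produce at least $e^{-\beta N}Q$ different sums. Two small sets of columns then connect any two nearby sets of that size, so only few targets remain unreached. A last set of fresh columns avoids these targets. The first and last steps fail with superexponentially small probability, which permits a union bound over $p$, $v$, and $t$. The middle step uses only one property of the matrix, which does not depend on them.

## 6 Discussion

**Implications for automatic decomposition.** On program (1), a detector cannot save more than $o(w^*)+1$ rows by choosing them well, whatever it reads. Below the threshold no choice improves the bound, and above it every choice does. The hidden groups on which predictions save evaluations in Lian et al. (2026) are thus a form of structure that this model lacks to first order. Corollary 1(c) also gives a second reason for the lookahead to miss a group. The rows here share a constant fraction of their variables, and trying further optimal duals does not help.

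**Scope.** Theorem 1 locates where the gain becomes positive and does not estimate its size. It does not describe the sets inside the window around $w^*$, where the choice of rows may matter. The proof needs dense independent weights, a large power of $mD$ as the number of items, and very large $m$. We make no claim about benchmark sizes and report no computations. The rounding theorem proves existence and gives no efficient algorithm.

## 7 Conclusion

In a random multidimensional knapsack with integer weights, about $m/\ln(mD^2)$ constraints belong together, and almost nothing depends on which they are. This number is the entropy of the LP optimum divided by the entropy needed to keep one row tight. The lookahead replaces the entropy of the optimum by that of the whole cube on the basic variables, and it therefore needs $\ln4$ times as many rows.

## Appendix A: Proofs for Exact Rounding

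The statements of Section 5 are vacuous unless $Q\le2^N$, which we assume. Then
$$s\le\frac{2N}{\ln N},\qquad(\ln N)^{O(s)}=e^{o(N)},\qquad(N/s)^{O(s)}=e^{o(N)},\qquad(DN)^{O(s)}=e^{O(N)}.$$
Write $\mathrm e(u)=e^{2\pi iu}$, and let $\|\xi\|_{\mathbb T}$ be the Euclidean distance from $\xi$ to the nearest integer point. In this appendix, a subscript on $A$ selects columns.

We use three standard estimates. First, let $\bar A$ be $A$ with $D/2$ subtracted from each entry. With probability $1-e^{-\Omega(N)}$,
$$\|\bar A\|\le C_1D\sqrt N\tag{2}$$
for an absolute constant $C_1$ (Vershynin, 2018, Theorem 4.4.5).

Second, for a column $a$ and an absolute constant $\omega_2>0$,
$$|\mathbb E\,\mathrm e(\xi a)|\le\prod_{i}\big(1+\omega_2D^2\|\xi_i\|_{\mathbb T}^2\big)^{-1/2}\le\big(1+\omega_2D^2\|\xi\|_{\mathbb T}^2\big)^{-1/2}.\tag{3}$$
Indeed, for one entry and $|u|\le1/2$, the squared modulus is $\sin^2(\pi(D+1)u)/((D+1)\sin\pi u)^2$. This is at most $(2(D+1)u)^{-2}$, and it is $1-\Omega(D^2u^2)$ when $(D+1)|u|\le1$.

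Third, put $K=\lceil\ln\ln N\rceil$ and $r=\lceil N/K^2\rceil$. By Fourier inversion and (3), a sum $Y$ of at least $r$ distinct columns with fixed signs satisfies
$$\max_u\Pr[Y=u]\le\Big(\frac{O(1)}{D\sqrt r}\Big)^s=\frac{e^{o(N)}}{Q}.\tag{4}$$

**Lemma A.1 (phases).** *There is an absolute constant $\omega_1\in(0,1/2)$ such that, for every fixed $\ell\geq 1$, some $\varphi>0$ has the following property. Fix $J\subseteq[N]$ with $|J|\ge N/(2\ell)$. With probability $1-e^{-\Omega(N)}$, every $\xi$ with $\|\xi\|_{\mathbb T}>1/(5D)$ satisfies $\|\xi a_j\|_{\mathbb T}\ge\varphi$ for at least $\omega_1|J|$ indices $j\in J$.*

*Proof.* Let $L$ be a large integer that depends on $\ell$. Call $\xi$ generic if $\|i\xi\|_{\mathbb T}>L/D$ for $i=1,\dots,L$.

The Fejér kernel $\sum_{|i|<L}(1-|i|/L)\,\mathrm e(iu)$ is nonnegative, and it is at least $4L/\pi^2$ when $\|u\|_{\mathbb T}\le1/(2L)$. For generic $\xi$, its expectation at $u=\xi a$ is at most an absolute constant by (3). Hence $\Pr[\|\xi a\|_{\mathbb T}\le1/(2L)]\le C/L$ with $C$ absolute. The probability that this happens for at least half of $J$ is at most $(4C/L)^{|J|/2}$.

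Divide the torus into $(DN^2)^s\le Q^4\le16^N$ cubes of side $1/(DN^2)$, and fix a generic point in each cube that has one. Within a cube, each $\xi a_j$ varies by at most $1/N$. For large $L$, a union bound shows that, with probability $1-e^{-N}$, every generic $\xi$ has $\|\xi a_j\|_{\mathbb T}\ge1/(3L)$ on at least half of $J$.

The other points of the torus lie in at most $L^{s+1}$ balls of radius $L/D$. Divide these balls into $e^{o(N)}$ cells, in each of which any two points satisfy both $\|\xi-\xi'\|\le1/(D\ln N)$ and $|(\xi-\xi')\mathbf 1|\le1/(D\ln N)$. Under (2), this gives $\|(\xi-\xi')A\|=o(\sqrt N)$.

Fix a point $\xi$ with $\|\xi\|_{\mathbb T}>1/(5D)$ in each cell that has one. By (3), $\mathbb E\cos(2\pi\xi a)$ is at most an absolute constant below $1$. So $\Pr[\|\xi a\|_{\mathbb T}\ge2\omega_1]\ge3\omega_1$ for a small absolute constant $\omega_1$. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(N)}$ each chosen point has $\|\xi a_j\|_{\mathbb T}\ge2\omega_1$ for at least $2\omega_1|J|$ indices in $J$. Moving within the cell changes only $o(N)$ of these values by more than $\omega_1$. Take $\varphi=\min\{\omega_1,1/(3L)\}$. ∎

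**Lemma A.2 (logarithmic integral).** *Let $\phi_1,\phi_2$ be entire functions with $|\phi_i(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}$, $|\phi_1(0)|\ge e^{-\tau}$, and $|\phi_2(1)|\ge e^{-\tau}$. Then $\sup_{\mathbb R}|\phi_1\phi_2|\ge e^{-26\tau}$.*

*Proof.* Let
$$I_i=\int_{\mathbb R}\frac{-\ln|\phi_i(u)|}{\pi(1+u^2)}\,du,$$
whose integrand is nonnegative. In each of the upper and lower half-planes, $\ln|\phi_i(\zeta)|-\tau|\operatorname{Im}\zeta|$ is the logarithm of the modulus of a bounded analytic function. It is therefore at most the Poisson integral of its boundary values. For $|\zeta|\le2$, we have $|u-\zeta|^2\le5(1+u^2)$, and hence
$$\ln|\phi_i(\zeta)|\le\tau|\operatorname{Im}\zeta|+\int_{\mathbb R}\frac{|\operatorname{Im}\zeta|\,\ln|\phi_i(u)|}{\pi|u-\zeta|^2}\,du\le|\operatorname{Im}\zeta|\,(\tau-I_i/5).$$
Average this over the unit circle around $0$ for $i=1$ and around $1$ for $i=2$. Subharmonicity gives $-\tau\le\frac2\pi(\tau-I_i/5)$, so $I_i\le13\tau$. The average of $-\ln|\phi_1\phi_2|$ under the Cauchy distribution is thus at most $26\tau$. ∎

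**Lemma A.3 (large sets meet).** *Fix $\lambda\in(0,1)$, let $\beta=\lambda/400$, and let $N$ be large. For $i=1,2$, let $Y_i$ be a random vector in $\mathbb Z^s$ with finite support such that $\mathbb E\|Y_i-\mathbb EY_i\|^2\le sD^2N$ and*
$$|\mathbb E\,\mathrm e(\xi Y_i)|\le e^{-\lambda N}\quad\text{whenever }\|\xi\|_{\mathbb T}>1/(5D).$$
*Let $S_1,S_2\subseteq\mathbb Z^s$ have at least $e^{-\beta N}Q$ points each, and let $S_1+\mathbb EY_1$ and $S_2+\mathbb EY_2$ lie in one ball of radius $4\beta DN$. Then $S_1+\operatorname{supp}Y_1$ meets $S_2+\operatorname{supp}Y_2$.*

*Proof.* Let $f_i$ be the mass function of $Y_i$ plus an independent uniform point of $S_i$, and let $\hat f_i(\xi)=\sum_uf_i(u)\mathrm e(-\xi u)$. Let $\Xi\subseteq\mathbb R^s$ be the ball of radius $1/(5D)$ around $0$. Its volume is $V=e^{\pm o(N)}/Q$. Define the entire functions
$$\tilde f_i(u)=\int_\Xi\hat f_i(\xi)\,\mathrm e(\xi u)\,d\xi .$$
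With norms taken over $\mathbb Z^s$, Parseval's identity gives
$$\|f_i\|_2,\ \|\tilde f_i\|_2\le e^{\beta N/2}Q^{-1/2},\qquad\|f_i-\tilde f_i\|_2\le e^{-\lambda N}e^{\beta N/2}Q^{-1/2}.\tag{5}$$

Let $\mathcal B$ be the set of integer points in the concentric ball of radius $5\beta DN$. Comparing volumes gives $|\mathcal B|\le(O(DN/\sqrt s))^s\le e^{o(N)}Q$. By Chebyshev's inequality, $f_i$ has mass at least $1/2$ on $\mathcal B$, so its $\ell^2$ norm there is at least $\frac12|\mathcal B|^{-1/2}$. By (5), the norm of $\tilde f_i$ there is at least $\frac14|\mathcal B|^{-1/2}$. Some $u_i\in\mathcal B$ therefore has
$$|\tilde f_i(u_i)|\ge\frac1{4|\mathcal B|}\ge e^{-o(N)}V.$$

Since $\|u_2-u_1\|\le10\beta DN$, the functions $\phi_i(\zeta)=\tilde f_i(u_1+\zeta(u_2-u_1))/V$ satisfy the assumptions of Lemma A.2 with $\tau=13\beta N$. The product $F=\tilde f_1\tilde f_2$ thus satisfies
$$\sup_{\mathbb R^s}|F|\ge e^{-338\beta N}V^2.\tag{6}$$

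On the other hand, $F(u)=\int_{2\Xi}\chi(\xi)\mathrm e(\xi u)\,d\xi$, where $\chi$ is the convolution of the restrictions of $\hat f_1$ and $\hat f_2$ to $\Xi$. Because $2\Xi\subseteq(-\frac12,\frac12)^s$, the values of $F$ on $\mathbb Z^s$ are the Fourier coefficients of $\chi$. Hence $|\chi|\le\|F\|_1$, and $|F|\le2^sV\|F\|_1$ on all of $\mathbb R^s$.

If the two sumsets are disjoint, then $f_1f_2=0$. On $\mathbb Z^s$ we then have $F=(\tilde f_1-f_1)\tilde f_2+f_1(\tilde f_2-f_2)$, and (5) gives $\|F\|_1\le2e^{-(\lambda-\beta)N}/Q$. So $\sup_{\mathbb R^s}|F|\le e^{-399\beta N+o(N)}V^2$, which contradicts (6). ∎

**Proof of Proposition 1.**

*Constants.* Let $\omega_0=\omega_1/10$ and $\ell=\lceil12/\min(\theta,\gamma)\rceil$. Fix a partition of $[N]$ into $\ell$ parts whose sizes differ by at most one. Take $\varphi$ from Lemma A.1, and put $\lambda=\delta\varphi^2\omega_1/(2\ell)$ and $\beta=\lambda/400$. Choose $\kappa>0$ with $1/\kappa$ an integer such that
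$$3\kappa\ell\le\delta/2,\qquad4C_1\kappa\ell\le\beta,\qquad h(2\kappa)\le\gamma/4.$$
Call a subset of $\mathbb Z^s$ *small* if it has fewer than $e^{-\beta N}Q$ points.

*Plans.* A plan consists of the following data, which do not depend on $A$.

- A partition $[N]=M\cup J_1\cup J_2\cup R$ with $|M|\ge N/2$ and $|R|=Kr$. We split $M$ into $K$ consecutive blocks $M_k$ of nearly equal size, and $R$ into $K$ consecutive blocks $R_k$ of size $r$.
- A vector $q_M\in\{0,\kappa,2\kappa,\dots,1\}^M$, whose restriction to $M_k$ is written $q^k$.
- For each $k$, a vector $u^k$ from a fixed $\kappa/2$-net of the unit $\ell_1$ ball of $\mathbb R^{M_k}$. The net is taken in the $\ell_1$ norm, lies in the ball, and has at most $(1+4/\kappa)^{|M_k|}$ points.
- A target $t\in\mathbb Z^s$ with $\|t\|_\infty\le2DN$.

There are $e^{O(N)}$ plans. Given a plan, let $Z_k$ be the set of $z\in\{0,1\}^{M_k}$ with
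$$u^k(z-q^k)\ge-\frac\kappa2,\qquad0<\mu_{q^k}(z)\le e^{-H(q^k)+N^{2/3}},\qquad\|A_{M_k}(z-q^k)\|\le\frac{DN}{K^2}.$$
Under $\mu_{q^k}$, the variable $u^k(z-q^k)$ has mean zero and is at most $1$, so the first condition has probability at least $\kappa/3$. By Chebyshev's inequality, the second fails with probability $O(N^{-1/3})$ and the third with probability at most $sK^4/N=o(1)$. So for every $A$, we have $|Z_k|\ge\frac\kappa4e^{H(q^k)-N^{2/3}}$.

Choose greedily a subset $Z_k'\subseteq Z_k$ with pairwise Hamming distances at least $r$. Since $r/|M_k|\le3/K$, this loses a factor of at most $e^{|M_k|h(3/K)}$. Therefore
$$\sum_k\ln|Z_k'|\ge H(q_M)-o(N).\tag{7}$$

*Growth.* Let $S^0=\{0\}$, $S^k=S^{k-1}+A_{M_k}Z_k$, and $S=S^K$. Every point of $S$ lies within $DN/K$ of $A_Mq_M$. Say that step $k$ fails if $S^{k-1}$ is small and
$$\sum_{z,z'}\big|(S^{k-1}+A_{M_k}z)\cap(S^{k-1}+A_{M_k}z')\big|>\tfrac12|S^{k-1}|,$$
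where the sum runs over all pairs in $\{0,1\}^{M_k}$ at Hamming distance at least $r$.

The set $S^{k-1}$ depends only on the earlier blocks. Given them, (4) bounds the expectation of the sum by $4^{|M_k|}|S^{k-1}|^2e^{o(N)}/Q$. As $|M_k|=o(N)$, Markov's inequality shows that step $k$ fails with conditional probability at most $e^{-\beta N/2}$. The probability of at least $\sqrt K$ failures is then at most $2^Ke^{-\beta N\sqrt K/2}$. Since $K\to\infty$, with probability $1-e^{-N}$ every plan has fewer than $\sqrt K$ failures.

On this event,
$$H(q_M)\ge\ln Q+\gamma N/2\quad\Longrightarrow\quad S\text{ is not small}.\tag{8}$$
Indeed, the sizes $|S^k|$ do not decrease, so if $S$ is small, all $S^k$ are small. By inclusion–exclusion, each step that does not fail then multiplies the size by at least $|Z_k'|/2$. The failed steps account for $O(N/\sqrt K)$ in (7). Hence $\ln|S|\ge H(q_M)-o(N)>\ln Q$, a contradiction.

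*Fresh columns.* For a plan, put $J=J_1\cup J_2$ and
$$U=\Big\{u\in\mathbb Z^s:\ \big\|u-\tfrac{rD}2\mathbf 1\big\|\le\beta DN,\ \ t-u\notin S+A_J\{0,1\}^J\Big\}.$$
The $K$ sums $A_{R_k}\mathbf 1$ are independent of each other and of $U$. By (4), the probability that $U$ is small and contains all of them is at most $e^{-\beta NK/2}$. So with probability $1-e^{-N}$, for every plan,
$$U\text{ is small}\quad\Longrightarrow\quad A_{R_k}\mathbf 1\notin U\text{ for some }k.\tag{9}$$

From now on, assume (2), (8), (9), and the conclusion of Lemma A.1 for each of the $\ell$ fixed parts. The rest of the proof is deterministic.

*Choice of the plan.* Let $p,G,t,v$ be given. The parts in which more than a fraction $\omega_1/2$ of the coordinates lie outside $G$ have total size at most $N/5$, so there are fewer than $\ell/4$ of them. Fewer than $\ell/4$ parts carry more than $4\|v_G\|_1/\ell$ of the $\ell_1$ norm of $v_G$. Choose three parts of neither kind. Let $J_1$ and $J_2$ be the intersections of the first two with $G$. Let $R$ consist of $Kr$ coordinates of the third that lie in $G$, and let $M$ be all remaining coordinates. Then $|M|\ge N/2$, $|J|\ge N/\ell$, and
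$$\|v_{J\cup R}\|_1\le12\|v_G\|_1/\ell\le\theta\|v_G\|_1.\tag{10}$$

For $j\in M$, move $p_j$ to the grid in the direction of $v_j$:
$$q_j=\begin{cases}\min\{1,\ \kappa\lceil p_j/\kappa\rceil+\kappa\}&\text{if }v_j\ge0,\\ \max\{0,\ \kappa\lfloor p_j/\kappa\rfloor-\kappa\}&\text{if }v_j<0.\end{cases}$$
Let $v^k\in\mathbb R^{M_k}$ agree with $v$ where $0<q_j<1$ and vanish elsewhere. Choose $u^k$ within $\kappa/2$ of $v^k/\|v^k\|_1$, and arbitrarily if $v^k=0$. Together with $t$, this defines a plan.

By construction, $v_{M_k}(q^k-p_{M_k})\ge\kappa\|v^k\|_1$. Every $z\in Z_k$ agrees with $q^k$ wherever $q_j\in\{0,1\}$, so $v_{M_k}(z-q^k)=v^k(z-q^k)\ge-\kappa\|v^k\|_1$. Thus
$$v_{M_k}(z-p_{M_k})\ge0\quad\text{for all }z\in Z_k.\tag{11}$$
Each coordinate of $M$ moved by at most $2\kappa$, so
$$H(q_M)\ge H(p)-3N/\ell-Nh(2\kappa)\ge\ln Q+\gamma N/2.$$
By (8), $S$ is not small.

*Reaching the target.* Extend $q$ by $q_j=1/K$ on $R$ and $q_j=p_j+\Delta$ on $J$, with $\Delta$ chosen so that $\sum_jq_j=\sum_jp_j$. Then $|\Delta|\le(2\kappa N+Kr)/|J|\le3\kappa\ell$. So $q_j\in[\delta/2,1-\delta/2]$ on $J$, and by (2),
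$$\|A(q-p)\|=\|\bar A(q-p)\|\le C_1(3\kappa\ell+o(1))DN\le\beta DN.$$
Also by (2), each $A_{R_k}\mathbf 1$ lies within $C_1D\sqrt{Nr}=o(DN)$ of $\frac{rD}2\mathbf 1$, and so does their average $A_Rq_R$.

Draw $z$ from $\mu_q$, and let $Y_1=A_{J_1}z_{J_1}$ and $Y_2=-A_{J_2}z_{J_2}$. Their total variances are at most $sD^2N$. If $\|\xi\|_{\mathbb T}>1/(5D)$, then at least $\omega_1N/(4\ell)$ indices of $J_i$ have $\|\xi a_j\|_{\mathbb T}\ge\varphi$, so
$$|\mathbb E\,\mathrm e(\xi Y_i)|^2=\prod_{j\in J_i}\big(1-4q_j(1-q_j)\sin^2(\pi\xi a_j)\big)\le(1-4\delta\varphi^2)^{\omega_1N/(4\ell)}\le e^{-2\lambda N}.$$
Since $\|t-Aq\|\le2\beta DN$, the sets $S+\mathbb EY_1$ and $t-U+\mathbb EY_2$ lie within $4\beta DN$ of $A_Mq_M+\mathbb EY_1$. By the definition of $U$, the sets $S+\operatorname{supp}Y_1$ and $t-U+\operatorname{supp}Y_2$ are disjoint. Lemma A.3 therefore shows that $U$ is small.

By (9), some $A_{R_k}\mathbf 1$ is not in $U$. It lies in the ball that defines $U$, so $t-A_{R_k}\mathbf 1\in S+A_J\{0,1\}^J$. This gives a binary $z$ with $Az=t$ whose restriction to $M$ lies in $Z_1\times\dots\times Z_K$. By (10) and (11), $v(z-p)\ge-\theta\|v_G\|_1$. ∎

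**Proof of Theorem 2.** Choose $0<\theta\le\delta/2$ with $h(\theta)\le\gamma/2$, and assume the event of Proposition 1 for $(\delta/2,\gamma/2,\theta)$. Let $G=\{j:p_j\in[\delta,1-\delta]\}$. By separation, it suffices to find for every $v$ a binary $z$ with $Az=Ap$ and $v(z-p)\ge0$.

Adding a combination of rows of $A$ to $v$ does not change this requirement. We may therefore assume that no such addition decreases $\|v_G\|_1$. LP duality then gives a vector $d$ supported on $G$ with $Ad=0$, $\|d\|_\infty\le1$, and $vd=\|v_G\|_1$. The point $p'=p+\theta d$ lies in $[\delta/2,1-\delta/2]$ on $G$ and has entropy at least $\ln Q+\gamma N/2$. Proposition 1 gives a binary $z$ with $Az=Ap'=Ap$ and
$$v(z-p)=v(z-p')+\theta\|v_G\|_1\ge0.\qquad∎$$

## Appendix B: Proofs of the Thresholds

We return to program (1). Asymptotic statements now refer to $m\to\infty$ and are uniform in $D$ and $n$.

**The typical dual.** For a random column $a$, let $\eta>0$ be the unique solution of $\mathbb E[a\,e^{-\bar ya}]=\frac{\alpha D}2\mathbf 1$, where $\bar y=\eta\mathbf 1$. This equation implies
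$$e^{-\eta mD}\le\alpha\le\big(\tfrac12+\tfrac12e^{-\eta D/2}\big)^{m-1},$$
so $\eta=\Theta(1/(mD))$.

Let $\nu$ be the law of a matrix with independent entries that take the value $u\in\{0,\dots,D\}$ with probability proportional to $e^{-\eta u}$. Let $\bar a$ and $\sigma^2$ be the mean and variance of an entry. For large $m$, $\sigma\ge D/4$. The rows and columns of an $m\times m$ matrix with law $\nu$ have the second-moment matrix $\Sigma=\sigma^2I+\bar a^2\mathbf 1\mathbf 1^\top$. Expanding the determinant shows that a $k\times k$ matrix has
$$\Delta_k^2:=\mathbb E_\nu\det{}^2=k!\,\sigma^{2k}(1+k\bar a^2/\sigma^2),\qquad\Delta_m^2=m!\det\Sigma.$$

**Optimal bases.** Suppose that all optimal duals are positive. Then all rows are tight at $x^*$. The optimal duals form a polytope, and at each vertex $y$ the columns with $c_j=ya_j$ span $\mathbb R^m$. Almost surely no $y$ satisfies $m+1$ of these equations, so there are exactly $m$ such columns. Let $B$ be their matrix and $x$ the restriction of $x^*$ to them. We call $(B,x)$ an *optimal pair*. It satisfies $Bx\in\mathbb Z^m$, because the other coordinates of $x^*$ are binary.

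Let $\mathbb M$ be the measure that gives the mass
$$\mathbb M(B,x)=\frac{\nu(B)\,|\det B|}{\Delta_m^2}$$
to every pair with $B$ nonsingular, $x\in[0,1]^m$, and $Bx\in\mathbb Z^m$.

**Lemma B.1 (law of an optimal pair).** *There is an event of probability at least $1-e^{-m}$ on which all optimal duals are positive. For every $(B,x)$, the probability that this event occurs and $(B,x)$ is an optimal pair is at most $2\,\mathbb M(B,x)$.*

*Proof.* We write $\tilde O$ for bounds up to a factor $(mD)^{O(1)}$ with an absolute exponent. Choose $C_0$ so that these factors are at most $n^{0.01}$. Let $\mathcal N$ be the ball of radius $n^{-0.4}$ around $\bar y$. On $\mathcal N$, we have $y>0$ and $ya=O(1)$ for every possible column $a$.

The optimal duals minimize the convex function $\Phi(y)=yb+\sum_j(c_j-ya_j)^+$ over $y\ge0$. Its expectation is $yb+n\mathbb Ee^{-ya}$. This has gradient $\tilde O(1)$ at $\bar y$, and its Hessian on $\mathcal N$ is at least $\Omega(n)I$. For $y$ on the boundary of $\mathcal N$, the difference $\Phi(y)-\Phi(\bar y)$ therefore has mean $\Omega(n^{0.2})$. Its random part is a sum of $n$ independent terms of size $\tilde O(n^{-0.4})$. By Hoeffding's inequality, it falls below half its mean with probability at most $e^{-n^{0.15}}$.

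The function $\Phi$ is $\tilde O(n)$-Lipschitz. A union bound over an $n^{-2}$-net of the boundary, which has $n^{O(m)}$ points, shows that $\Phi>\Phi(\bar y)$ on the whole boundary with probability at least $1-e^{-m}$. On this event, all optimal duals lie in $\mathcal N$.

Now fix $(B,x)$ and a set of $m$ items. Given that their columns form $B$, the solution $y$ of their equations $c_j=ya_j$ has density
$$|\det B|\,e^{-yB\mathbf 1}=(1+o(1))\,|\det B|\,e^{-\bar yB\mathbf 1}$$
on $\mathcal N$. These items give the optimal pair $(B,x)$ only if the $n-m$ independent vectors $Y_j=a_j[c_j>ya_j]$ of the other items sum to $b-Bx$. Let $\Pi(y)$ be the probability of this equation.

Let $\Gamma$ be the covariance of $Y_j$ at $y=\bar y$. For $y\in\mathcal N$ and $\|\vartheta\|=\tilde O(n^{-0.4})$, reweight the law of $Y_j$ by $e^{\vartheta Y_j}$. The new law dominates a constant multiple of the uniform law on $\{0,\dots,D\}^m$. Its covariance is thus at least $\Omega(1)I$, and it equals $\Gamma+\tilde O(n^{-0.4})$. By (3), its Fourier transform has modulus at most $1-\Omega(\min\{1,\|\xi\|_{\mathbb T}^2\})$.

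The transform of the reweighted sum therefore has modulus $e^{-\Omega(n^{0.2})}$ for $\|\xi\|_{\mathbb T}>n^{-0.4}$. For $\|\xi\|\le n^{-0.4}$, Taylor expansion gives the modulus $\exp(-2\pi^2n\,\xi\Gamma\xi^\top+\tilde O(n^{-0.2}))$. By Fourier inversion, every atom of the reweighted sum is at most $(1+o(1))\det(2\pi n\Gamma)^{-1/2}$.

Put $\Sigma'=\mathbb E[aa^\top e^{-\bar ya}]=\mathbb E[e^{-\bar ya}]\,\Sigma$ and $u=n\Sigma'(y-\bar y)^\top$. Under the original law,
$$b-Bx-(n-m)\mathbb EY_j=u+\tilde O(n^{0.2}).$$
Choose $\vartheta=u^\top(n\Gamma)^{-1}$ and undo the reweighting. A second-order expansion of the logarithm of the moment generating function gives
$$\Pi(y)\le(1+o(1))\det(2\pi n\Gamma)^{-1/2}\exp\big(-\tfrac12u^\top(n\Gamma)^{-1}u+\tilde O(n^{-0.2})\big).$$
Up to the factor $1+o(1)$, this is a probability density in $u$. Hence $\int_{\mathcal N}\Pi(y)\,dy\le(1+o(1))/\det(n\Sigma')$. Summing over the at most $n^m/m!$ sets of items bounds the probability in the lemma by
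$$(1+o(1))\,\frac{(D+1)^{-m^2}e^{-\bar yB\mathbf 1}|\det B|}{m!\det\Sigma'}=(1+o(1))\,\mathbb M(B,x).\qquad∎$$

For fixed $\kappa$ with $1/\kappa$ an integer, divide $[0,1]^m$ into $\kappa^{-m}$ closed cubes of side $\kappa$. Below, $B_T$ denotes the rows of $B$ in $T$, $s=|T|$, and $Q=(D\sqrt m)^s$, so that
$$\ln Q=\frac{s}{w^*}\cdot\frac m2.\tag{12}$$

**Lemma B.2 (one cube).** *Let $\mathcal K$ be one of the cubes, and let $0\le s\le3m/\ln m$. The following bounds are uniform in $\mathcal K$ and $T$.*

*(a) For every $z\in\{0,1\}^m$, $\ \mathbb M(x\in\mathcal K,\ B_Tx=B_Tz)\le e^{o(m)}\kappa^m/Q$. In particular, $\mathbb M(x\in\mathcal K)\le e^{o(m)}\kappa^m$.*

*(b) If a set $\mathcal E$ of $s\times m$ matrices has probability $\pi_{\mathcal E}$ under the uniform law, then $\mathbb M(x\in\mathcal K,\ B_T\in\mathcal E)\le e^{o(m)}\kappa^m\sqrt{\pi_{\mathcal E}}$.*

*Proof.* Let $\Lambda_T$ be the number of integer points in $B_{[m]\setminus T}\mathcal K$. It is at most the volume of the zonotope $B_{[m]\setminus T}\mathcal K+[0,1]^{m-s}$. This volume is the sum of $\kappa^{m-j}|\det B'|$ over $j\ge s$ and all square submatrices $B'$ of $B_{[m]\setminus T}$ of order $m-j$. There are at most $\binom mj^2$ of these for each $j$.

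Since $m!/(m-j)!\ge(m/e)^j$, we have $\Delta_{m-j}\le\Delta_m(7/(D\sqrt m))^j$. Minkowski's inequality and $\binom m{s+i}\le\binom ms\binom mi$ give
$$\big(\mathbb E_\nu\Lambda_T^2\big)^{1/2}\le\kappa^m\Delta_m\sum_{j\ge s}\binom mj^2\Big(\frac7{\kappa D\sqrt m}\Big)^j\le\frac{\kappa^m\Delta_m}{Q}\binom ms^2\Big(\frac7\kappa\Big)^s\sum_{i\ge0}\binom mi^2\Big(\frac7{\kappa\sqrt m}\Big)^i.$$
The last sum is $e^{O(m^{3/4})}$, because $\sum_i\binom mi^2u^i\le(1+\sqrt u)^{2m}$. As $s=o(m)$,
$$\big(\mathbb E_\nu\Lambda_T^2\big)^{1/2}\le e^{o(m)}\kappa^m\Delta_m/Q.\tag{13}$$

(a) Given $B$, the equation $B_Tx=B_Tz$ fixes the entries of $Bx$ in $T$, so at most $\Lambda_T$ points $x$ qualify. The measure is at most $\mathbb E_\nu[|\det B|\Lambda_T]/\Delta_m^2$. The Cauchy–Schwarz inequality and (13) give the claim.

(b) The rows of $B\Sigma^{-1/2}$ are independent with second-moment matrix $I$. The expected squared distance of such a row from a fixed subspace is the codimension of that subspace. Exposing the rows outside $T$ one at a time, and then using Hadamard's inequality and $\Sigma\succeq\sigma^2I$, we get
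$$\mathbb E_\nu[\det{}^2B\mid B_T]=(m-s)!\,\det\Sigma\,\det(B_T\Sigma^{-1}B_T^\top)\le(m-s)!\,\det\Sigma\,(16m)^s\le(16e)^s\Delta_m^2.$$
Moreover, $\nu(\mathcal E)\le e^{\eta Dsm}\pi_{\mathcal E}=e^{O(s)}\pi_{\mathcal E}$. The measure in question is $\mathbb E_\nu\big[|\det B|\,[B_T\in\mathcal E]\,\Lambda_\emptyset\big]/\Delta_m^2$. The Cauchy–Schwarz inequality and (13) for the empty set give the claim. ∎

**Typical points.** Call $x\in[0,1]^m$ *$\rho$-typical* if $|H(x)-m/2|\le\rho m$, $|\sum_jx_j-m/2|\le\rho m$, and at most $5\rho m$ coordinates lie outside $[\rho,1-\rho]$.

Let $\kappa$ be small in terms of $\rho$. If a cube contains a point that is not $\rho$-typical, then each of its points deviates by more than $\rho m/2$ in one of the first two quantities, or has more than $5\rho m$ coordinates outside $[2\rho,1-2\rho]$. Since $\int_0^1h(u)\,du=1/2$, Hoeffding's inequality bounds the total volume of these cubes by $e^{-\Omega(m)}$. By Lemma B.2(a), for every fixed small $\rho>0$,
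$$\mathbb M(x\text{ is not }\rho\text{-typical})\le e^{-\Omega(m)}.\tag{14}$$

**Proof of Theorem 1.** Work on the event of Lemma B.1. For an optimal pair $(B,x)$, let
$$Z_T=\{z\in\{0,1\}^m:B_Tz=B_Tx\}.$$
Since $x^*$ is the unique LP optimum, $g(T)=0$ exactly when $x^*\in\operatorname{conv}(X_T)$. Every point of such a decomposition keeps the rows of $T$ tight and agrees with $x^*$ on its binary coordinates. Hence
$$g(T)=0\iff x\in\operatorname{conv}(Z_T).\tag{15}$$
Complementary slackness gives, for every optimal dual $y$,
$$\psi_y(T)=\min_{z\in X_T}\Big(\sum_j|c_j-ya_j|\,|z_j-x_j^*|+y_T(b_T-A_Tz)\Big).\tag{16}$$

By monotonicity, each of the four claims needs to be proved for one size $s$ only, and we may assume $1\le s\le3m/\ln m$. There are $e^{o(m)}$ sets of that size. By Lemma B.1, it suffices to fix $T$ and show that the pairs for which the argument fails have measure $e^{-\Omega(m)}$. By (14), we may restrict to $\rho$-typical $x$. The constants $\rho$ and $\kappa$ are chosen separately for each claim.

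*Zero gain.* Here $\ln Q\le(1-\varepsilon)m/2$ by (12). Take $\rho\le\min\{\omega_0/5,\varepsilon/4\}$. Every $\rho$-typical $x$ then satisfies the assumptions of Theorem 2 for the matrix $B_T$, with $N=m$, $\delta=\rho$, and $\gamma=\varepsilon/4$. Let $\mathcal E$ be the set of matrices for which that theorem fails. Lemma B.2(b), summed over the cubes, gives $\mathbb M(B_T\in\mathcal E)\le e^{-\Omega(m)}$. For all other typical pairs, (15) gives $g(T)=0$.

*Positive gain.* Here $\ln Q\ge(1+\varepsilon)m/2$. Take $\rho=\varepsilon/8$, and let a $\rho$-typical $x$ lie in a cube with center $q$. The function $z\mapsto\ln\mu_q(z)$ is affine, with slopes at most $\ln(2/\kappa)$ in absolute value. Its affine extension equals $-H(q)$ at $q$. For small $\kappa$, its value at $x$ is therefore at least $-(\frac12+2\rho)m$.

If $x\in\operatorname{conv}(Z_T)$, then some $z\in Z_T$ has $\mu_q(z)\ge e^{-(1/2+2\rho)m}$. For each cube, at most $e^{(1/2+2\rho)m}$ binary vectors have this much mass. Summing Lemma B.2(a) over these vectors and over the cubes bounds the measure of the failing typical pairs by
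$$e^{(1/2+2\rho+o(1))m}/Q\le e^{-\varepsilon m/4+o(m)}.$$

*Positive lookahead.* Here $Q\ge2^{(1+\varepsilon)m}$. Summing Lemma B.2(a) over all $z$ and all cubes gives $\mathbb M(Z_T\ne\emptyset)\le e^{o(m)}2^{-\varepsilon m}$. So we may assume that $Z_T=\emptyset$ for every optimal pair. At a vertex $y$ of the optimal duals, the expression in (16) vanishes only if $z$ agrees with $x^*$ outside the basis and keeps the rows of $T$ tight, which would give a point of $Z_T$. Thus $\psi_y(T)>0$ at every vertex. By its definition, $\psi_y(T)$ is concave in $y$, so it is positive at every optimal dual.

*Zero lookahead.* Here $\ln Q\le(1-\varepsilon)m\ln2$. Take $\beta$ from Proposition 1 with $\delta=\theta=1/4$ and $\gamma=\varepsilon/4$. Then take $\rho$ and $\kappa$ small in terms of $\beta$ and $\varepsilon$.

For a $\rho$-typical $x$, let $G$ be the set of its fractional coordinates, and obtain $p$ from $x$ by replacing these coordinates by their average. This average is $\frac12+O(\rho)$, and $|G|\ge(1-5\rho)m$. So $\|p-\frac12\mathbf 1\|=O(\sqrt{\rho m})$ and $H(p)\ge(\ln2-O(\rho))m$, and $(p,G)$ satisfies the assumptions of Proposition 1.

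The vectors $x$ and $p$ have the same sum. If $x$ lies in the cube with center $q$, it follows that
$$\|B_T(x-p)\|=\|\bar B_T(x-p)\|\le\big\|\bar B_T(q-\tfrac12\mathbf 1)\big\|+\|\bar B_T\|\big(\kappa+O(\sqrt\rho)\big)\sqrt m.$$
Let $\mathcal E$ be the set of matrices for which (2) fails, or Proposition 1 fails, or the first term on the right exceeds $\beta Dm/2$. Under the uniform law, the last event has probability at most $5^se^{-\Omega(\beta^2m)}$, by Hoeffding's inequality on a $\frac12$-net of the unit sphere of $\mathbb R^s$. Lemma B.2(b), applied to each cube with its own set $\mathcal E$, shows that the pairs with $B_T\in\mathcal E$ have measure $e^{-\Omega(m)}$.

For all other typical pairs, $t=B_Tx$ is an integer vector within $\beta Dm$ of $B_Tp$. Apply Proposition 1 with $v_j=2x_j-1$ outside $G$ and $v_j=0$ on $G$. It gives $z\in Z_T$ with $v(z-p)\ge0$, so $z$ agrees with $x$ outside $G$. Extend $z$ by the nonbasic coordinates of $x^*$. The result keeps the rows of $T$ tight and differs from $x^*$ only on fractional coordinates, where $c_j=ya_j$ for every optimal dual. By (16), $\psi_y(T)=0$ for all of them. ∎

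**Proof of Corollary 1.** The bounds on the number of rows in (a) restate Theorem 1(a). Every $P_T$ with $g(T)=0$ contains the unique optimum $x^*$. This shows that every group is polyhedral, and it proves (b).

In (c), single rows have gain zero, so every minimal set of positive gain is a group, and every set of positive gain contains one. By (a), a group has fewer than $(1+\varepsilon)w^*+1$ rows. For $\varepsilon\le1/10$ and $w^*\ge7$, this is at most $(1-\varepsilon)w^*\ln4$, so Theorem 1(b) applies.

In (d), any $w-1$ families have at most $(1-\varepsilon)w^*$ rows, and any $w$ families have at least $(1+\varepsilon)w^*$ rows. ∎
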